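# The Price of an Unknown Mean in Volatility Estimation with Skewed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Residual-based estimators of the conditional variance, including the tilted estimator of Xu and Phillips (2011), are called fully adaptive to the unknown mean. This paper shows that when the errors are skewed no estimator is adaptive in the minimax sense. We consider an interior point of a scalar design, absolutely regular data, and positive bounds on the second-order Taylor remainders of the mean and the variance. The local asymptotic minimax half-length of an equal-tailed interval is found exactly, over all estimators. It equals its known-mean value if and only if the conditional skewness is zero, and the same holds for asymptotic mean squared error. Under the half-length criterion the tilted estimator is minimax precisely when the curvature allowed in the mean reaches an explicit threshold. Below the threshold a second tilt gives a strictly better non-negative estimator, which attains the bound. In an example with known exponential errors, an unknown mean of any Hölder smoothness costs a power of the sample size.

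*Keywords:* Adaptiveness; Conditional variance function; Empirical likelihood; Minimax lower bound; Skewness. (*JEL Classification:* C13; C14; C22.)

## 1 Introduction

A conditional variance is seldom estimated with the conditional mean in hand. The usual remedy is to fit the mean and smooth the squared residuals. Fan and Yao (1998) showed that the local linear version of this procedure has the same limit distribution as its infeasible counterpart based on the true errors. Xu and Phillips (2011), henceforth XP, proved the same for a non-negative estimator obtained by empirical likelihood tilting, and noted that it inherits the minimax efficiency of local linear smoothing. These results are commonly read as saying that nothing is lost by not knowing a smooth mean.

Existing minimax theory supports that reading. For a variance function with two derivatives, the known-mean rate $n^{-2/5}$ is attainable once the mean has Hölder smoothness $1/5$. This was shown by Wang et al. (2008) for fixed designs and by Shen et al. (2020) for random designs. Aronow and Lopatto (2026) treat a constant variance under rough multivariate designs. These results concern rates, and the mean matters in them only when it is rough relative to the dimension.

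The limit theorems, however, compare an estimator with its own infeasible version, which need not be the best use of a known mean. This paper compares the best estimators with and without that knowledge. We work at an interior point and use the Taylor remainder classes in which Fan (1993) established the efficiency of local linear smoothing.

Two numbers govern the answer. One is the correlation $\rho$ between the error and its square. The other is a standardized ratio $\tau>0$ of the curvature allowed in the mean to that allowed in the variance. When accuracy is measured by the half-length of an equal-tailed interval, we find the following.

* If $\tau\ge|\rho|$, the suitably tuned XP estimator is asymptotically minimax among all estimators. Ignorance of the mean nevertheless costs exactly as much as discarding a fraction $\rho^2$ of the sample.
* If $0<\tau<|\rho|$, the XP estimator is inefficient. We give the exact minimax constant and a non-negative estimator that attains it. The cost of the unknown mean remains positive.

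For asymptotic mean squared error we obtain the same exact cost in the first case and a positive lower bound on the cost in the second. With known exponential errors the loss reaches the rate of convergence.

In parametric models it is well known that skewness couples the estimating equations for the mean and the variance (Crowder, 1987), and that empirical likelihood can exploit extra moment conditions (Qin and Lawless, 1994). Our lower bounds use the hardest-subproblem method of Donoho and Liu (1991) and Donoho (1994). Its two-class form is due to Cai and Low (2004); see also Armstrong and Kolesár (2018). The new elements are the solution of the coupled mean and variance problem, the threshold, attainment by tilting, and the separation of rates.

Section 2 presents the model, the estimator and the theory. Section 3 evaluates the constants, Section 4 gives the exponential example, and Section 5 concludes. Assumptions and proofs are in the appendix.

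## 2 Main Results

### 2.1 The model and the risk

We observe a stationary sequence satisfying

$$Y_t=m(X_t)+\sigma(X_t)\varepsilon_t,\qquad \mathrm E(\varepsilon_t|X_t)=0,\quad \mathrm E(\varepsilon_t^2|X_t)=1,\qquad t=1,\dots,n. \tag{1}$$

The target is $\sigma^2(x)$ at an interior point $x$. Write $r_t=Y_t-m(X_t)$. Let $\ell_m,\ell_\sigma$ be the tangent lines of $m$ and $\sigma^2$ at $x$, and put $d_m=m-\ell_m$ and $d_\sigma=\sigma^2-\ell_\sigma$. Following Sacks and Ylvisaker (1978) and Fan (1993), we require

$$|d_m(z)|\le A(z-x)^2,\qquad |d_\sigma(z)|\le B(z-x)^2, \tag{2}$$

where $A\ge0$ and $B>0$.

The analysis is local. Fix a design density value $f_0>0$, a volatility $\sigma_0>0$, and an error law $F$. The law $F$ has mean zero, variance one and a finite moment of order $4(1+\delta)$ for some $\delta>0$, and it is not concentrated on two points. Set

$$\kappa=\mathrm E_F\varepsilon^3,\qquad \xi^2=\mathrm E_F(\varepsilon^2-1)^2,\qquad \rho=\kappa/\xi\in(-1,1),\qquad \tau=A\sigma_0\xi/B .$$

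The class $\mathcal P_n(A)$ is defined in the appendix. It consists of mixing processes that satisfy (2) near $x$ and whose design density, volatility, skewness and kurtosis near $x$ are close to the reference values. As in XP, the error law may depend on $X_t$. Let $\mathcal P_n^0$ be the subclass with $m\equiv0$. A known mean can be subtracted, so $\mathcal P_n^0$ represents the known-mean problem.

Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The risk of an estimator $T$ over a class $\mathcal P$ is

$$R_n(T,\mathcal P)=\inf\Big\{r\ge0:\ \sup_{P\in\mathcal P}P(T-\sigma^2(x)>r)\le\alpha,\ \ \sup_{P\in\mathcal P}P(T-\sigma^2(x)<-r)\le\alpha\Big\}.$$

This is the half-length of the shortest uniformly valid equal-tailed interval $T\pm r$.

### 2.2 The doubly tilted estimator

Let $\widehat m$ be the local linear estimator of $m$ with bandwidth $h'$. Its kernel $W$ is an even Lipschitz density with compact support. Let $\widehat\ell$ be the line that it fits at the point $x$. Define

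$$\widehat r_t=Y_t-\widehat m(X_t),\qquad \widetilde r_t=Y_t-\widehat\ell(X_t),\qquad u_t=(X_t-x)/h .$$

Take nonzero, even, compactly supported Lipschitz functions $K\ge0$ and $G$ with $\int G=0$, and a number $\theta\in[0,1]$. The estimator is

$$\widetilde\sigma^2(x)=\frac{\sum_t w_tK(u_t)\widehat r_t^{\,2}}{\sum_t w_tK(u_t)}, \tag{3}$$

where the weights maximize $\sum_t\log w_t$ subject to $w_t\ge0$, $\sum_tw_t=1$ and

$$\sum_t w_tu_tK(u_t)=0, \tag{4}$$

$$\sum_t w_tG(u_t)\widetilde r_t=(1-\theta)\,n^{-1}\sum_tG(u_t)\widetilde r_t . \tag{5}$$

We set the estimator to zero if it is undefined.

Omitting (5) gives the XP estimator $\widehat\sigma^2(x)$, which builds on Hall and Presnell (1999). The sample moment on the right of (5) is, to first order, pure noise when the mean is linear. Under skewness that noise is correlated with the noise in (3). Constraint (5) removes a fraction $\theta$ of it, and the estimate remains a convex combination of squared residuals.

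We now describe the optimal kernels. They depend on $\rho$ only through $|\rho|$, so take $\rho\ge0$. For $0<\tau<\rho$ and $b\in[\tau,\rho]$ define

$$\Lambda(b)=\frac{b^{5/2}}{\sqrt\tau}+\frac1{1-\rho^2}\left[\frac{(1-\rho b)^{5/2}}{\sqrt{1-\rho\tau}}+\frac{(\rho-b)^{5/2}}{\sqrt{\rho+\tau}}-\frac{(\rho-b)^{5/2}}{\sqrt{\rho-\tau}}\right],$$

and let

$$J(\rho,\tau)=J(-\rho,\tau)=\begin{cases}1/(1-\rho^2),&\tau=0,\\ \min_{\tau\le b\le\rho}\Lambda(b),&0<\tau<\rho,\\ 1,&\tau\ge\rho .\end{cases} \tag{6}$$

In the middle case, use the minimizing $b$ to form four truncated parabolas:

$$\begin{aligned}e_1&=[\rho-b-(\rho+\tau)u^2]_+,& e_2&=[\rho-b-(\rho-\tau)u^2]_+,\\ e_3&=[1-\rho b-(1-\rho\tau)u^2]_+,& e_4&=[b-\tau u^2]_+ .\end{aligned}$$

Then put

$$K_*=\frac{e_3+\rho e_1-\rho e_2}{1-\rho^2},\qquad G_*=e_4+\frac{e_2-e_1-\rho e_3}{1-\rho^2},\qquad \theta_*=\frac{\int G_*^2}{\int G_*^2+\tau\int u^2|G_*|}. \tag{7}$$

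### 2.3 Limit theory and minimax bounds

Throughout this section $h$ and $h'$ are positive constant multiples of $n^{-1/5}$.

**Theorem 1.** *Let $\gamma=-\theta\rho\int KG/\int G^2$.*

*(i) Along any sequence of processes $P_n\in\mathcal P_n(A)$,*

$$\sqrt{nh}\,[\widetilde\sigma^2(x)-\sigma^2(x)-\mathcal B_n]\xrightarrow{d}\mathcal N\left(0,\ \frac{\sigma_0^4\xi^2}{f_0}\,\frac{\int(K^2+2\rho\gamma KG+\gamma^2G^2)}{(\int K)^2}\right),$$

*where*

$$\mathcal B_n=\Big(\int K\Big)^{-1}\int\big[K(u)d_\sigma(x+hu)+\sigma_0\xi\gamma\,G(u)d_m(x+hu)\big]\mathrm du .$$

*(ii) The conclusion holds for $\widehat\sigma^2(x)$ with $\gamma=0$.*

*(iii) On $\mathcal P_n^0$, if $\widehat r_t$ and $\widetilde r_t$ are replaced by $r_t$, the conclusion holds without the condition $\int G=0$.*

**Remark 1.** With a known mean we may take $G=K$ and $\theta=1$. The bias is then that of the XP estimator, and the variance is multiplied by $1-\rho^2$. The customary oracle is therefore inefficient whenever $\kappa\ne0$.

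The next theorem determines how much of this gain a feasible estimator can secure. Define

$$\mathcal R(J)=B^{1/5}\left(\frac{15z_\alpha^2\sigma_0^4\xi^2}{16f_0J}\right)^{2/5},\qquad h(J)=\left(\frac{15z_\alpha^2\sigma_0^4\xi^2}{16f_0B^2Jn}\right)^{1/5},$$

so that $Bh(J)^2=n^{-2/5}\mathcal R(J)$. Infima over $T$ range over all estimators.

**Theorem 2.** *For the classes defined in the appendix, the following hold.*

*(i) With a known mean,*

$$\lim_n n^{2/5}\inf_TR_n(T,\mathcal P_n^0)=\mathcal R\big(1/(1-\rho^2)\big).$$

*(ii) With an unknown mean,*

$$\lim_n n^{2/5}\inf_TR_n(T,\mathcal P_n(A))=\mathcal R\big(J(\rho,\tau)\big).$$

*For $A>0$ this equals the limit in (i) if and only if $\kappa=0$.*

*(iii) If $\tau\ge|\rho|$, the limit in (ii) is attained by $\widehat\sigma^2(x)$ with the Epanechnikov kernel and $h=h(1)$. If $0<\tau<|\rho|$, then $J=J(\rho,\tau)>1$, and the limit is attained by $\widetilde\sigma^2(x)$ with (7) and $h=h(J)$. In either case,*

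$$\liminf_n n^{2/5}R_n(\widehat\sigma^2(x),\mathcal P_n(A))\ge\mathcal R(1)$$

*for every kernel and bandwidth allowed in Theorem 1.*

*(iv) Every sequence of estimators satisfies*

$$\liminf_n n^{2/5}\big[R_n(T_n,\mathcal P_n^0)+R_n(T_n,\mathcal P_n(A))\big]\ge2\,\mathcal R\big(J(\rho,\tau/2)\big).$$

**Remark 2.** The risk depends on $J$ only through $Jn$. Hence $n$ observations with an unknown mean are worth $(1-\rho^2)Jn$ observations with a known mean. The XP estimator needs $Jn$ observations to match the optimal estimator with $n$. In the original parameters, it is minimax exactly when $A\ge B|\kappa|/(\sigma_0\xi^2)$.

**Remark 3.** When $\tau\ge2|\rho|$, the right side of (iv) is $2\mathcal R(1)$. Any improvement on the XP estimator at $m\equiv0$ is then paid for, at least one for one, elsewhere in the class. In particular, a pretest for linearity cannot deliver the gain at no cost.

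**Remark 4.** If $\tau>0$ and $\tau\ne|\rho|$, the values $f_0,\sigma_0,\kappa,\xi$ needed for tuning in (iii) may be replaced by uniformly consistent estimates; see the end of the proof of Theorem 1. The curvature bounds $A$ and $B$ must be supplied.

We turn to mean squared error. The loss is truncated in the customary way, since Theorem 1 concerns convergence in distribution. Let

$$\underline M(\mathcal P_n)=\lim_{L\to\infty}\liminf_n\ \inf_T\sup_{P\in\mathcal P_n}\mathrm E\min\{n^{4/5}(T-\sigma^2(x))^2,L\},$$

and define $\overline M$ with $\limsup$ in place of $\liminf$.

Let $\mathcal V$ be the set of continuous compactly supported functions $v$ with $|v(u)-v(0)-v'(0)u|\le u^2$. Consider estimating $v(0)$ under squared loss when $v$ is observed in standard Gaussian white noise on $\mathbb R$. Let $c_*$ be the supremum of the Bayes risks of finitely supported priors on $\mathcal V$. A two-point prior shows that $c_*>0$, and a kernel average shows that $c_*<\infty$. Put

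$$M_*=c_*B^{2/5}(\sigma_0^4\xi^2/f_0)^{4/5}.$$

**Theorem 3.** *For the same classes, $\underline M(\mathcal P_n^0)=\overline M(\mathcal P_n^0)=(1-\rho^2)^{4/5}M_*$, and*

$$\left[1+\frac{(|\rho|-\tau)_+^2}{1-\rho^2}\right]^{-4/5}M_*\ \le\ \underline M(\mathcal P_n(A))\ \le\ \overline M(\mathcal P_n(A))\ \le\ M_* .$$

*Thus for $A>0$ the unknown mean is costless if and only if $\kappa=0$. For $\tau\ge|\rho|$ it multiplies the minimax mean squared error by exactly $(1-\rho^2)^{-4/5}$.*

## 3 Numerical Illustration

A standardized gamma law with shape $a$ has $\rho^2=2/(a+3)$, so exponential errors give $\rho^2=1/2$. Table 1 evaluates (6) in that case.

**Table 1.** The factor $J(\rho,\tau)$ when $\rho^2=1/2$.

| $\tau$ | 0 | 0.001 | 0.01 | 0.1 | 0.3 | $\ge 1/\sqrt2$ |
|---|---|---|---|---|---|---|
| $J$ | 2 | 1.76 | 1.54 | 1.21 | 1.05 | 1 |

Even slight curvature in the mean removes much of the known-mean gain. Above the threshold, half the sample is lost and the minimax mean squared error rises by 74 percent.

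As $F$ approaches an asymmetric two-point law, with convergence of its first four moments, $|\rho|\to1$. There is therefore no universal bound on the cost of the unknown mean. Taking $\tau$ small shows that there is also no universal bound on the inefficiency of the XP estimator.

## 4 An Example in Which the Rate Changes

The lower bounds above let the shape of the error law vary with the regressor. Fixing the law need not restore adaptiveness, and the loss can then be larger.

Let the observations be i.i.d., with $X_t$ uniform on $[-1,1]$ and $x=0$. Let $\varepsilon_t+1$ be standard exponential and independent of $X_t$. Assume $1\le\sigma\le2$ and $|\sigma''|\le1$.

For $s>0$ put $k=\lceil s\rceil-1$. Let $\mathcal E_s$ be the class in which $m,\dots,m^{(k)}$ are bounded by one and $m^{(k)}$ is $(s-k)$-Hölder with constant one. Let $\mathcal E^0$ be the subclass with $m\equiv0$.

**Theorem 4.** *In this model, for every $s>0$,*

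$$\inf_TR_n(T,\mathcal E^0)\asymp n^{-2/3},\qquad \inf_TR_n(T,\mathcal E_s)\asymp\begin{cases}n^{-2/5},&s\le2,\\ n^{-s/(2s+1)},&s\ge2.\end{cases}$$

**Remark 5.** This reverses the pattern found by Wang et al. (2008) and Shen et al. (2020), whose lower bounds use Gaussian errors. There the smoothness of the mean affects the rate only below $s=1/5$. Here it affects the rate only above $s=2$, and no value of $s$ recovers the known-mean rate.

## 5 Concluding Remarks

At an interior point and under second-order remainder bounds, minimax adaptiveness to the mean holds exactly when the conditional skewness vanishes. Under the half-length criterion, the XP estimator cannot be improved when $\tau\ge|\rho|$. For $0<\tau<|\rho|$, one further empirical likelihood constraint gives all the improvement that is possible.

Our lower bounds use only i.i.d. processes, so the results apply unchanged to cross sections. We have not proved lower bounds within the autoregressive submodel $X_t=Y_{t-1}$. We also leave open boundary points, several regressors, and the exact minimax mean squared error for $0<\tau<|\rho|$.

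## Appendix

### Assumptions

Let $\eta_n=1/\log n$, and fix $C_0>\max\{16f_0^2,\mathrm E_F|\varepsilon|^{4(1+\delta)}\}$. The class $\mathcal P_n(A)$ contains the strictly stationary processes (1) with the following properties.

(i) Condition (2) holds for $|z-x|\le\eta_n$.

(ii) On that interval $X_t$ has a $C_0$-Lipschitz density $f$, and $\mathrm E(|\varepsilon_t|^{4(1+\delta)}|X_t=z)\le C_0$. There the functions $f(z)$, $\sigma^2(z)$, $\mathrm E(\varepsilon_t^3|X_t=z)$ and $\mathrm E((\varepsilon_t^2-1)^2|X_t=z)$ are within $C_0\eta_n$ of $f_0$, $\sigma_0^2$, $\kappa$ and $\xi^2$, respectively.

(iii) For $t\ge2$ and $0<\eta\le\eta_n$,

$$\mathrm E\big[(1+\varepsilon_1^2)(1+\varepsilon_t^2)1\{|X_1-x|\le\eta,\ |X_t-x|\le\eta\}\big]\le C_0\eta^2 .$$

(iv) The absolute regularity coefficients satisfy $\sum_jj^2\beta(j)^{\delta/(1+\delta)}\le C_0$.

Replacing $Y_t$ by $-Y_t$ if necessary, we take $\rho\ge0$. Write

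$$Q(v,\mu)=\frac{v^2-2\rho v\mu+\mu^2}{1-\rho^2}=v^2+\frac{(\mu-\rho v)^2}{1-\rho^2}=\mu^2+\frac{(v-\rho\mu)^2}{1-\rho^2}. \tag{8}$$

### Auxiliary lemmas

**Lemma A.1.** *Let $0<\tau<\rho$. Then $\Lambda$ has a unique minimizer, which lies in $(\tau,\rho)$. For this $b$, the functions $v_*=e_3+\rho e_4$ and $\mu_*=e_4+e_2-e_1$ satisfy $v_*(0)=1$, $v_*\in\mathcal V$ and $\mu_*\in\tau\mathcal V$. Moreover $K_*\ge0$, $\int G_*=0$, $-\theta_*\rho\int K_*G_*=\int G_*^2$, and*

$$\int Q(v_*,\mu_*)=\int(K_*^2+2\rho K_*G_*+G_*^2)=\int K_*-\int u^2K_*-\tau\int u^2|G_*|=\frac{16}{15}J . \tag{9}$$

*Finally $1<J<1/(1-\rho^2)$, and $J\to1/(1-\rho^2)$ as $\tau\to0$.*

**Proof.** First define all the functions for an arbitrary $b\in[\tau,\rho]$. Direct substitution gives $v_*=K_*+\rho G_*$ and $\mu_*=G_*+\rho K_*$. Hence

$$Q(v_*,\mu_*)=K_*v_*+G_*\mu_*=K_*^2+2\rho K_*G_*+G_*^2 .$$

The function $e_j$ vanishes for $u^2\ge k_j$, where

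$$k_1=\frac{\rho-b}{\rho+\tau}\le k_2=\frac{\rho-b}{\rho-\tau}\le k_3=\frac{1-\rho b}{1-\rho\tau}\le1\le k_4=\frac b\tau .$$

All the functions vanish beyond $k_4$. On the other ranges they are as follows.

| Range of $u^2$ | $v_*$ | $\mu_*$ | $K_*$ | $G_*$ |
|---|---|---|---|---|
| $[0,k_1]$ | $1-u^2$ | $b+\tau u^2$ | $\ge v_*$ | $-e_1/(1-\rho^2)$ |
| $[k_1,k_2]$ | $1-u^2$ | $\rho v_*$ | $v_*$ | $0$ |
| $[k_2,k_3]$ | $1-u^2$ | $b-\tau u^2$ | $e_3/(1-\rho^2)$ | $(\rho-\tau)(u^2-k_2)/(1-\rho^2)$ |
| $[k_3,k_4]$ | $\rho\mu_*$ | $b-\tau u^2$ | $0$ | $e_4$ |

It follows that $K_*\ge0$ and

$$K_*v_*=(1-u^2)K_*,\qquad G_*\mu_*=bG_*-\tau u^2|G_*| . \tag{10}$$

Also $(1-u^2)_+\le v_*\le1$. Since $0\le e_2-e_1\le2\tau u^2$, we have $|\mu_*-b|\le\tau u^2$.

By (8), $Q(v_*,e_4)=e_4^2+e_3^2/(1-\rho^2)$. For $u^2\ge k_2$ we have $\mu_*=e_4$. For $u^2\le k_2$ we have $\rho v_*-e_4=e_2$ and $\rho v_*-\mu_*=e_1$. Therefore

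$$Q(v_*,\mu_*)=e_4^2+\frac{e_3^2+e_1^2-e_2^2}{1-\rho^2}.$$

Because $\int(p-qu^2)_+^2\mathrm du=\frac{16}{15}p^{5/2}q^{-1/2}$, this integrates to $\frac{16}{15}\Lambda(b)$.

Differentiating in $b$ gives $\frac{16}{15}\Lambda'(b)=2\int G_*$. By the table, $\int G_*$ is strictly increasing in $b$. It is negative at $b=\tau$, where $k_2=k_3=k_4=1$. It is positive at $b=\rho$, where $k_1=k_2=0$. So there is a unique interior minimizer, and $\int G_*=0$ there.

Now (10) yields (9). It also yields $\int G_*(G_*+\rho K_*)=-\tau\int u^2|G_*|$, which is the claim about $\theta_*$.

By (8), $Q(v_*,\mu_*)\ge(1-u^2)_+^2$, with strict inequality near zero. Thus $J>1$. Evaluating the middle form of (8) at $b=\tau$ gives

$$J\le\Lambda(\tau)=1+\frac{(\rho-\tau)^{5/2}}{(1-\rho^2)\sqrt{\rho+\tau}}<\frac1{1-\rho^2}.$$

Finally, $Q(v_*,\mu_*)\ge\mu_*^2\ge e_4^2$ implies $b^{5/2}\le J\sqrt\tau$. So $b\to0$ as $\tau\to0$, and the bracket in $\Lambda$ tends to one. With the upper bound on $J$, this gives the limit. ∎

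From now on, probability statements refer to an arbitrary sequence $P_n\in\mathcal P_n(A)$, which makes them uniform over the class. Write $\langle a\rangle=(nh)^{-1}\sum_ta_t$, and note that $(nh)^{-1/2}\asymp h^2$.

Call a nonrandom function $a_t=a_n(X_t,\varepsilon_t)$ *local* if $|a_t|\le C(1+\varepsilon_t^2)1\{|u_t|\le C\}$. Choose $M$ so that $(-M,M)$ contains the supports of $K$ and $G$. For $\phi$ absolutely continuous on $[-M,M]$ and zero elsewhere, put

$$\|\phi\|=\sup|\phi|+\|\phi'\|_{L^2[-M,M]} .$$

This norm is submultiplicative.

**Lemma A.2.** *(a) For local $a_t$ and any index set $S$, $\mathrm{Var}\sum_{t\in S}a_t=|S|(\mathrm Ea_1^2+o(h))$, uniformly for fixed $C$. If $\mathrm Ea_1^2/h\to V$, then $\sqrt{nh}(\langle a\rangle-\mathrm E\langle a\rangle)\xrightarrow d\mathcal N(0,V)$.*

*(b) For local $a_t$ and possibly random $\phi$,*

$$\langle\phi(u)a\rangle=\int\phi(u)\,\mathrm E(a_1|u_1=u)f(x+hu)\,\mathrm du+O_p(h^2)\|\phi\| .$$

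*(c) If $|a_t|\le C(1+\varepsilon_t^4)1\{|u_t|\le C\}$, then $\langle a\rangle-\mathrm E\langle a\rangle\xrightarrow p0$.*

**Proof.** (a) Davydov's inequality bounds the lag $j$ covariance by $C\beta(j)^{1-2/r}\|a_1\|_{L^r}^2$. Taking $r=2(1+\delta)$ and using Assumption (iii), we get

$$|\mathrm{Cov}(a_1,a_{1+j})|\le C\min\{h^2,\ \beta(j)^{\delta/(1+\delta)}h^{1/(1+\delta)}\}.$$

Split the sum over $j$ at $h^{-1/2}$. By Assumption (iv) it is $O(h^{3/2}+h^{1+1/(1+\delta)})=o(h)$. This proves the variance formula.

For the limit law, use blocks of length about $n^{1/3}$ separated by gaps of length about $n^{1/4}$. The variance formula lets us discard the gaps, and also the terms with $|\varepsilon_t|>\log n$.

Assumption (iv) and monotonicity give $\beta(j)=O(j^{-3})$. The joint law of the blocks is therefore within $O(n^{2/3}n^{-3/4})=o(1)$ in total variation of the product of its marginals. Each block sum is $O(n^{1/3}\log^2n)=o(\sqrt{nh})$, so Lindeberg's theorem applies.

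(b) Let $\Pi(w)$ be the centred version of $\langle a1\{-M\le u\le w\}\rangle$. By (a), $\sup_w\mathrm E\Pi(w)^2=O(h^4)$. The error in (b) equals $\phi(M)\Pi(M)-\int_{-M}^M\Pi\phi'$, and the Cauchy–Schwarz inequality finishes the proof.

(c) Truncate $\varepsilon_t$ at a fixed level and apply (a). By Assumption (ii), the remainder is uniformly small in $L^1$ when the level is large. ∎

### Proof of Theorem 1

*Step 1: the residuals.* Put $y_t=r_t+d_m(X_t)$ and $\zeta_t=r_t^2-\ell_\sigma(X_t)$. For bounded $u_t$, both have conditional mean $O(h^2)$.

Let $D(u)=(\widehat m-\ell_m)(x+hu)$. Local linear fitting reproduces lines, so

$$D=\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2},\qquad S_j(u)=\langle W_j(u_t-u)\rangle,\qquad T_j(u)=\langle W_j(u_t-u)y_t\rangle,$$

where $W_j(w)=w^jW(wh/h')$.

The summands and their derivatives in $u$ are local, uniformly in $|u|\le M$. Integrating the variance bound of Lemma A.2(a) over $u$ gives

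$$\|T_j\|=O_p(h^2),\qquad \Big\|S_j-f_0\int W_j\Big\|=o_p(1).$$

Hence $\|D\|=O_p(h^2)$. The corresponding formula for the slope shows that $(\widehat\ell-\ell_m)(x+hu)$ is a line in $u$ with $O_p(h^2)$ coefficients.

Now $\widehat r_t^{\,2}-r_t^2=2r_td_m-2r_tD+(d_m-D)^2$. Apply Lemma A.2(b) to $r_td_m/h^2$, $r_t$, $\zeta_t$ and $y_t$, each restricted to $|u_t|\le M$. This gives

$$\langle\phi(\widehat r^{\,2}-r^2)\rangle=O_p(h^4)\|\phi\|,\qquad \langle\phi\zeta\rangle=O_p(h^2)\|\phi\|,\qquad \langle\phi\widetilde r\rangle=O_p(h^2)\|\phi\| . \tag{11}$$

The same bounds hold if the indicator of a fixed interval for $u_t$ is inserted. Since $\langle G\rangle$ and $\langle uG\rangle$ are $o_p(1)$, we also have $\langle G\widetilde r\rangle=\langle Gy\rangle+o_p(h^2)$.

*Step 2: the weights.* Constraints (4) and (5) read $\sum_tw_tg_t=0$, where $g_t=(p_t,q_t)'$ and

$$p_t=u_tK(u_t),\qquad q_t=G(u_t)\widetilde r_t-(1-\theta)h\langle G\widetilde r\rangle .$$

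We have $\langle p\rangle=O_p(h)$, because $K$ is even and $f$ is Lipschitz. Also $\langle q\rangle=\theta\langle G\widetilde r\rangle=O_p(h^2)$. By Lemma A.2(c) and Assumption (ii),

$$\langle gg'\rangle\xrightarrow pf_0\,\mathrm{diag}\Big(\int u^2K^2,\ \sigma_0^2\int G^2\Big),\qquad \max_t|g_t|=O_p\big((nh)^{1/(4+4\delta)}\big)=o_p(1/h).$$

Consider the concave function $\lambda\mapsto\langle\log(1+\lambda'g)\rangle$ on $|\lambda|\le Lh$. With probability tending to one it is at most $\lambda'\langle g\rangle-\lambda'\langle gg'\rangle\lambda/4$. For large $L$ this bound is negative on the boundary, with probability as close to one as desired.

Hence there is a stationary point $\lambda=O_p(h)$. The weights $w_t=[n(1+\lambda'g_t)]^{-1}$ satisfy the constraints and the Lagrange conditions, so they solve the programme.

Let $\pi(u)=[1+\lambda_1uK(u)]^{-1}$. Then $\|\pi-1\|=O_p(h)$ and, uniformly in $t$,

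$$nw_t=\pi(u_t)-\frac{\lambda_2q_t}{(1+\lambda_1p_t)(1+\lambda'g_t)}=\pi(u_t)-\lambda_2q_t(1+o_p(1)). \tag{12}$$

By (11), $\langle(\pi-1)q\rangle=o_p(h^2)$. Substituting (12) into $\sum_tw_tq_t=0$ gives

$$\lambda_2=\frac{\theta\langle Gy\rangle}{f_0\sigma_0^2\int G^2}+o_p(h^2).$$

*Step 3: the expansion.* By (4),

$$\widetilde\sigma^2(x)-\sigma^2(x)=\frac{\langle nwK(\widehat r^{\,2}-\ell_\sigma)\rangle}{\langle nwK\rangle}.$$

The denominator tends to $f_0\int K$. By Lemma A.2(c),

$$\langle qK(\widehat r^{\,2}-\ell_\sigma)\rangle\xrightarrow pf_0\sigma_0^3\kappa\int KG,$$

and the corresponding average of absolute values is $O_p(1)$. Combining this with (11) and (12), we obtain

$$\widetilde\sigma^2(x)-\sigma^2(x)=\frac{\langle K\zeta+\sigma_0\xi\gamma Gy\rangle}{f_0\int K}+o_p(h^2).$$

The leading term has mean $\mathcal B_n+o(h^2)$. The second moment of the summand in its numerator, divided by $h$, tends to $f_0\sigma_0^4\xi^2\int(K^2+2\rho\gamma KG+\gamma^2G^2)$. Lemma A.2(a) proves (i).

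For (ii), omit $q_t$. For (iii), note that $\int G=0$ was used only to remove the estimation error in $\widehat\ell$.

Finally, (11) allows random $\phi$. The proof is therefore unchanged if $\theta$ is estimated consistently and $K,G$ are replaced by even random kernels that converge in $\|\cdot\|$, with $K$ kept non-negative. An estimated bandwidth can be absorbed into the kernels. The minimizer $b$ is continuous in $(\rho,\tau)$ by uniqueness, and truncated parabolas are $\|\cdot\|$-continuous in their coefficients. This justifies Remark 4. ∎

### Proof of Theorem 2

*Upper bounds.* Let $0<\tau<\rho$ and $I=16J/15$. Use (7) with $h=h(J)$. Lemma A.1 gives $\gamma=1$. By (2) and (9),

$$|\mathcal B_n|\le Bh^2\,\frac{\int u^2K_*+\tau\int u^2|G_*|}{\int K_*}=Bh^2\Big(1-\frac I{\int K_*}\Big).$$

The bandwidth satisfies $nh^5f_0B^2I=z_\alpha^2\sigma_0^4\xi^2$. So $z_\alpha$ times the asymptotic standard deviation in Theorem 1 equals $Bh^2I/\int K_*$. The two quantities sum to $Bh^2$. Theorem 1 holds along every sequence in the class, and therefore $R_n\le Bh^2(1+o(1))$.

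For $K=(1-u^2)_+$ we have $\int K^2=\int K-\int u^2K=16/15$. The same calculation gives the bound $\mathcal R(1)$ for $\widehat\sigma^2(x)$, whatever the value of $A$. It also gives $\mathcal R(1/(1-\rho^2))$ for the known-mean estimator of Remark 1. The case $A=0$ follows from $\mathcal P_n(0)\subset\mathcal P_n(A)$ and the limit in Lemma A.1.

*A family of alternatives.* Let $\chi=((\varepsilon^2-1)/\xi,\ \varepsilon)'$. Its covariance matrix $\Sigma$ under $F$ has unit diagonal and off-diagonal entry $\rho$, so $Q$ is the quadratic form of $\Sigma^{-1}$.

Fix $\epsilon\in(0,1)$. There is a bounded function $\psi=(\psi_1,\psi_2)'$ with

$$\mathrm E_F\psi=0,\qquad \mathrm E_F\psi\chi'=I_2,\qquad \Gamma:=\mathrm E_F\psi\psi'\preceq(1+\epsilon)\Sigma^{-1}.$$

Indeed, $\Sigma^{-1}\chi$ satisfies the linear constraints, and bounded functions are dense in every closed affine subspace of $L^2(F)$ of finite codimension.

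Put $\Delta=(1-\epsilon)Bh^2/(\sigma_0^2\xi)$. Under $P_{v,\mu}$ the data are i.i.d., and $X_t$ is uniform with density $f_0$ on an interval centred at $x$. Given $X_t=x+hu$, the variable $Y_t/\sigma_0$ has density

$$1+\Delta[v(u)\psi_1+\mu(u)\psi_2]$$

with respect to $F$. Then

$$m(x+hu)=\sigma_0\Delta\mu(u),\qquad \sigma^2(x+hu)=\sigma_0^2+(1-\epsilon)Bh^2v(u)-\sigma_0^2\Delta^2\mu(u)^2 . \tag{13}$$

Suppose $v\in\mathcal V$ and $\mu\in\tau\mathcal V$. The Taylor remainder of $\mu^2$ is at most $Cu^2$, and $\Delta^2=O(h^4)$, so (2) holds for large $n$. The other assumptions hold because the data are i.i.d. and the density is uniformly $1+O(h^2)$. Thus $P_{v,\mu}\in\mathcal P_n(A)$ and $P_{v,0}\in\mathcal P_n^0$ for large $n$.

Expand the log likelihood ratio relative to $P_{0,0}$ to second order. The remainder is $O_p(nh\Delta^3)=o_p(1)$. By the central limit theorem, every finite subfamily converges to the Gaussian shift experiment with squared norm

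$$nhf_0\Delta^2\int(v,\mu)\Gamma(v,\mu)'\ \le\ (1+\epsilon)(1-\epsilon)^2\,\frac{nh^5f_0B^2}{\sigma_0^4\xi^2}\int Q(v,\mu). \tag{14}$$

*Lower bounds.* Choose the pair $(v,\mu)$ as follows.

* If $0<\tau<\rho$, take $(v_*,\mu_*)$.
* If $\tau\ge\rho$, take $v=(1-u^2)_+$ and $\mu=\rho v$.
* If $\tau=0$, take $v=(1-u^2)_+$ and $\mu=0$.

In each case $v\in\mathcal V$, $\mu\in\tau\mathcal V$, $v(0)=1$ and $\int Q(v,\mu)=16J/15$.

Let $h=h(J)$, $P_+=P_{v,\mu}$ and $P_-=P_{-v,-\mu}$. By (14), their distance $d$ in the limit experiment is less than $2z_\alpha$. By the Neyman–Pearson lemma, the smallest sum of testing errors tends to $2\Phi(-d/2)>2\alpha$.

Write $\sigma_\pm^2$ for the two target values. Suppose that

$$P_+(T<\sigma_+^2-r_+)\le\alpha,\qquad P_-(T>\sigma_-^2+r_-)\le\alpha .$$

If $r_++r_-<\sigma_+^2-\sigma_-^2$, thresholding $T$ gives a test with error sum at most $2\alpha$. This is impossible for large $n$. Hence, by (13),

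$$r_++r_-\ge2(1-\epsilon)Bh^2+O(h^4).$$

Letting $\epsilon\to0$ proves the lower bounds in (i) and (ii). The equivalence with $\kappa=0$ follows from (6) and Lemma A.1.

For (iv), take the pair $(v,\mu)$ and the bandwidth that belong to $\tau/2$. Compare $P_{v,0}\in\mathcal P_n^0$ with $P_{-v,-2\mu}\in\mathcal P_n(A)$. The parameters again differ by $2(v,\mu)$, so the same argument applies.

It remains to prove the last claim in (iii). By Theorem 1(ii), the risk of $\widehat\sigma^2(x)$ is $\sup|\mathcal B_n|$ plus $z_\alpha$ standard deviations, up to $o(h^2)$. Neither term depends on $A$, since subtracting the mean maps $\mathcal P_n(A)$ onto $\mathcal P_n^0$ and preserves $d_\sigma$. Now apply (ii) with $A$ so large that $\tau\ge\rho$. ∎

### Proof of Theorem 3

We use two standard facts about problems with a compact action interval and a bounded continuous loss (Le Cam, 1986). First, Bayes risks converge when finite experiments converge. Second, in a dominated model the minimax risk is the supremum of the Bayes risks of finitely supported priors.

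*Lower bounds.* Put $\tau_1=\min(\tau,\rho)$ and $J_1=1+(\rho-\tau_1)^2/(1-\rho^2)$, so that $Q(v,\tau_1v)=J_1v^2$. Choose $h$ by $nh^5f_0B^2J_1=\sigma_0^4\xi^2$.

Given a finitely supported prior on $\mathcal V$, consider the laws $P_{v,\tau_1v}$. By (14), they converge to the white noise experiment for $v$ with noise level at least one. Projecting $T$ onto the convex hull of the target values reduces its loss, and it makes the truncation inactive for large $L$.

By (13) and convergence of Bayes risks, $\underline M$ is at least $(1-\epsilon)^2n^{4/5}B^2h^4$ times the Bayes risk at noise level one. Taking the supremum over priors and letting $\epsilon\to0$ gives $J_1^{-4/5}M_*$. The choice $\tau_1=0$ gives the bound for $\mathcal P_n^0$.

*Upper bounds.* For an unknown mean let $U_t=\widehat r_t^{\,2}$ and $J_0=1$. For a known mean let $U_t=r_t^2-\sigma_0\kappa r_t$ and $J_0=1/(1-\rho^2)$. By (11), $\widehat r_t^{\,2}$ may be replaced by $r_t^2$ in the sums below. In both cases the summands then have conditional mean $\sigma^2(X_t)$ and conditional variance $\sigma_0^4\xi^2/J_0+o(1)$.

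Fix $\epsilon\in(0,1/4)$. Reserve the first $\lfloor\epsilon n\rfloor$ observations as a pilot sample, discard the next $\lfloor\epsilon n\rfloor$, and keep the remaining $n'$. Compute residuals separately in the two retained parts. Choose $h$ by $(1-2\epsilon)nh^5f_0B^2J_0=\sigma_0^4\xi^2$.

Let $\check\ell$ be the least squares line for $U_t$ on $|u_t|\le1$ in the pilot sample. By Lemma A.2,

$$(\ell_\sigma-\check\ell)(x+hu)=Bh^2(a+a'u),\qquad (a,a')=O_p(1).$$

Choose $M_0$ so that $|a|,|a'|\le M_0$ with probability at least $1-\epsilon$, uniformly for large $n$. By absolute regularity, we may treat the pilot as independent of the last part, at total variation cost $o(1)$.

Condition on such a pilot. The function $v(u)=(\sigma^2-\check\ell)(x+hu)/(Bh^2)$ satisfies $|v(u)-a-a'u|\le u^2$.

Take $M$ so that $M_0(1+|u|)\le u^2$ for $|u|\ge M$. Divide $[-M,M]$ into intervals $I_j$ of length $\omega$, and let $\bar v_j$ be the average of $v$ on $I_j$. From the last part of the sample form

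$$Z_j=\frac{1}{n'hf_0\omega Bh^2}\sum_t1\{u_t\in I_j\}\,[U_t-\check\ell(X_t)] .$$

By Lemma A.2(a), $Z-\bar v\xrightarrow d\mathcal N(0,\omega^{-1}I)$, uniformly over the class and over such pilots.

Consider estimating $a\in[-M_0,M_0]$ in this Gaussian limit. It is equivalent, by sufficiency, to observing in standard white noise the step function $\bar v$, extended by zero.

That function lies within $C\omega$ of the band $a+a'u\pm u^2$, and it lies inside the band for $|u|>M$. Approximate it by a continuous compactly supported function and clip the result to the band. This yields a member of $\mathcal V$ with value $a$ at zero, at $L^2$ distance at most $C\omega$ from $\bar v$. The constant $C$ depends only on $M_0$ and $M$.

The corresponding Gaussian laws differ by at most $C\omega$ in total variation. Every finitely supported prior therefore has Bayes risk at most $c_*+C\omega$. For small $\omega$, the minimax theorem gives an estimator $\varphi(Z)\in[-M_0,M_0]$ with maximum risk at most $c_*+\epsilon$. It may be taken non-randomized because the loss is convex.

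The means $\bar v$ form a bounded set, so the Gaussian densities have an integrable envelope. We may thus take $\varphi$ continuous at a further cost of $\epsilon$.

Set $T=\check\ell(x)+Bh^2\varphi(Z)$. The limit superior of its maximum truncated risk is at most

$$(1-2\epsilon)^{-4/5}(1+2\epsilon/c_*)\,J_0^{-4/5}M_*+\epsilon L .$$

Let $\epsilon\to0$ for each fixed $L$. ∎

### Proof of Theorem 4

Write $Y_t=g(X_t)+\sigma(X_t)V_t$, where $g=m-\sigma$ and $V_t$ is standard exponential. Since $1\le\sigma\le2$, it suffices to estimate $\sigma(0)$. All stochastic orders below are uniform over the class.

*Upper bounds.* Suppose $s\ge2$ or $m\equiv0$. Then $g'$ is 2-Lipschitz. Let $h=n^{-1/3}$, and let $\widehat g$ be the minimum of $\sum_tw_tY_t$ over probability weights carried by $|X_t|\le h$ that satisfy $\sum_tw_tX_t=0$. This is the dual form of the local linear boundary estimator studied by Hall and Van Keilegom (2009).

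For any feasible weights, $|\sum_tw_tg(X_t)-g(0)|\le h^2$. Hence $\widehat g\ge g(0)-h^2$.

For the reverse bound, select the observation with the smallest $V_t$ on each side of zero within the window. Both minima are $O_p(1/(nh))$, and these two observations support feasible weights. Thus $\widehat g-g(0)=O_p(n^{-2/3})$.

With a known mean, use $-\widehat g$. For $s\ge2$, a kernel average of order $\lceil s\rceil$ estimates $m(0)$ with bias $O(h_1^s)$ and variance $O(1/(nh_1))$, because the design is uniform. Take $h_1=n^{-1/(2s+1)}$ and subtract $\widehat g$. The error is $O_p(n^{-s/(2s+1)})$.

For $s<2$, note that $g\le0$. By lack of memory, given $X_t$ and $Y_t>0$, the variable $Y_t$ is exponential with mean $\sigma(X_t)$, whatever $m$ may be. Also

$$P(Y_t>0|X_t)=e^{g(X_t)/\sigma(X_t)}\ge e^{-2}.$$

Fit a least squares line to the observations with $Y_t>0$ and $|X_t|\le h=n^{-1/5}$. The normalized Gram matrix has eigenvalues bounded away from zero with probability tending to one. The intercept has conditional bias $O_p(h^2)$ and conditional variance $O_p(1/(nh))$. Its error is therefore $O_p(n^{-2/5})$.

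*Lower bounds.* Let $\phi\ge0$ be smooth and supported in $[-1,1]$, with $\phi(0)>0$. Scale it so that it and its derivatives up to order $\lceil s\rceil+2$ are sufficiently small. The null hypothesis is $m\equiv0$, $\sigma\equiv1$.

For $\mathcal E^0$, take $m\equiv0$ and $\sigma=1+h^2\phi(\cdot/h)$. The conditional Kullback–Leibler divergence of the null relative to this alternative is $\log\sigma(X_t)$. The total is $O(nh^3)$, and the targets differ by order $h^2$. Take $h=cn^{-1/3}$.

For $\mathcal E_s$, put $s'=\max(s,2)$, $m=h^{s'}\phi(\cdot/h)$ and $\sigma=1+m$. The endpoint $g=-1$ is unchanged. The conditional divergence is

$$\log\sigma+1/\sigma-1\le(\sigma-1)^2/2 .$$

The total is $O(nh^{2s'+1})$, and the targets differ by order $h^{s'}$. Take $h=cn^{-1/(2s'+1)}$.

For small $c$, Pinsker's inequality makes the total variation distance less than $1-2\alpha$ in both cases. The testing argument in the proof of Theorem 2 then bounds $R_n$ below by half the difference of the targets. ∎

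## References

Armstrong, T.B. and M. Kolesár, 2018, Optimal inference in a class of regression models. Econometrica 86, 655-683.

Aronow, P.M. and P. Lopatto, 2026, Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Cai, T.T. and M.G. Low, 2004, An adaptation theory for nonparametric confidence intervals. Annals of Statistics 32, 1805-1840.

Crowder, M., 1987, On linear and quadratic estimating functions. Biometrika 74, 591-597.

Donoho, D.L., 1994, Statistical estimation and optimal recovery. Annals of Statistics 22, 238-270.

Donoho, D.L. and R.C. Liu, 1991, Geometrizing rates of convergence, III. Annals of Statistics 19, 668-701.

Fan, J., 1993, Local linear regression smoothers and their minimax efficiencies. Annals of Statistics 21, 196-216.

Fan, J. and Q. Yao, 1998, Efficient estimation of conditional variance functions in stochastic regression. Biometrika 85, 645-660.

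Hall, P. and B. Presnell, 1999, Intentionally biased bootstrap methods. Journal of the Royal Statistical Society B 61, 143-158.

Hall, P. and I. Van Keilegom, 2009, Nonparametric "regression" when errors are positioned at end-points. Bernoulli 15, 614-633.

Le Cam, L., 1986, Asymptotic Methods in Statistical Decision Theory. Springer, New York.

Qin, J. and J. Lawless, 1994, Empirical likelihood and general estimating equations. Annals of Statistics 22, 300-325.

Sacks, J. and D. Ylvisaker, 1978, Linear estimation for approximately linear models. Annals of Statistics 6, 1122-1137.

Shen, Y., C. Gao, D. Witten and F. Han, 2020, Optimal estimation of variance in nonparametric regression with random design. Annals of Statistics 48, 3589-3618.

Wang, L., L.D. Brown, T.T. Cai and M. Levine, 2008, Effect of mean on variance function estimation in nonparametric regression. Annals of Statistics 36, 646-664.

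Xu, K.-L. and P.C.B. Phillips, 2011, Tilted nonparametric estimation of volatility functions with empirical applications. Journal of Business and Economic Statistics 29, 518-528. Also Cowles Foundation Discussion Paper 1612.
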